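# HOW MANY PRICES DOES A BUNDLE NEED? A SHARP THRESHOLD FOR SUBMODULAR VALUATIONS WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller with $n$ products repeatedly offers a bundle of at most $k$ of them and sees only whether it sells. The known greedy guarantee for this problem needs a grid of order $k$ prices. We ask how far that number can be reduced. Suppose utility is a nondecreasing submodular valuation plus noise whose unknown law is the same for all bundles. When $n/k$ is large and $k$ exceeds a suitable power of $\log(n/k)$, the worst-case answer is $\log_2(n/k)$, including the leading constant.

**Below the threshold.** With $(1-\epsilon)\log_2(n/k)$ adaptively chosen prices, every seller earns at most an $\epsilon$ fraction of the optimum on some noiseless instance, for any horizon $T\le 2^{\sqrt k}$.

**Above the threshold.** With $(1+\epsilon)\log_2(n/k)$ price changes, a seller can achieve $(1-1/e)$-regret at most $\epsilon T+n^{O(1/\epsilon)}$ under every such noise law.

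For $n\ge k^4$ and polynomial horizons, $\Omega(k)$ prices remain necessary if they are chosen in advance or if the noise law may depend on the bundle.

## 1 INTRODUCTION

A retailer can change the contents of a featured bundle more easily than its advertised price. Yet prices are the only measuring instrument that sale/no-sale feedback provides. One product may contribute just $1/k$ of a bundle's value, so comparing products appears to require prices spaced $1/k$ apart.

This is how Algorithm 1 of *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings* (henceforth OPB) works. It grows a bundle greedily and tries every candidate at $M$ equally spaced prices. Its regret bound contains the term $T(k+1)/M$, and so says nothing until $M$ is of order $k$. We determine how much of this requirement can be removed.

**Proposition 1.** *(Informal) Consider nondecreasing submodular valuations with additive noise, with $n/k\to\infty$ and $k$ larger than every power of $\log n$. Over a sufficiently long polynomial horizon, slightly fewer than $\log_2(n/k)$ prices guarantee almost no revenue. Slightly more guarantee a $1-1/e$ fraction of the optimum, up to a small additive error.*

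Write $S+a=S\cup\{a\}$ and $F(a\mid S)=F(S+a)-F(S)$. A set function $F$ is submodular if $F(a\mid S)\ge F(a\mid S')$ whenever $S\subseteq S'$ and $a\notin S'$.

**Definition 1.** *In round $t\le T$ the seller offers $S_t\subseteq[n]$, with $|S_t|\le k$, at a price $p_t\in[0,1]$. It observes $\mathbf 1\{U_t(S_t)\ge p_t\}$, where the utilities $U_t:2^{[n]}\to[0,1]$ are i.i.d. Let*

$$rev(p,S)=p\,\mathbb P[U_t(S)\ge p],\qquad rev^*(S)=\max_p rev(p,S),\qquad \mathrm{OPT}=\max_{|S|\le k}rev^*(S).$$

*The $\alpha$-regret is $\alpha T\,\mathrm{OPT}-\mathbb E\sum_t rev(p_t,S_t)$. An **$M$-price seller** posts at most $M$ distinct prices, whatever feedback it receives. It may randomize, choose prices adaptively, and return to old prices.*

### 1.1 RELATED WORK

**Bundle Pricing** The online model is that of OPB. That paper writes utility as valuation plus noise, but its analysis rests on a different hypothesis, its Assumption 1. This asks that each revenue curve be 1-Lipschitz with a unique maximizer, and that $rev^*$ be a sum of nondecreasing submodular and supermodular functions. We show that these two descriptions of demand can require exponentially different numbers of prices. Balcan et al. (2012) also use purchase decisions at quoted prices, with the goal of approximating the valuation itself.

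**Dynamic Pricing** Kleinberg & Leighton (2003) analyze price grids for one product. Cheung et al. (2017) study learning with few price changes, also for one product. In our problem, prices are needed to discover what to sell, even when all buyers are identical.

**Submodular Maximization** With polynomially many exact value queries, $1-1/e$ is attainable and optimal (Nemhauser et al., 1978; Nemhauser & Wolsey, 1978). Those papers also introduce the exchange arguments and planted optima that we use. Weaker oracles include inexact values (Horel & Singer, 2016) and comparisons between sets (Cohen-Addad et al., 2025; arXiv:2612.48037). A posted price compares a set only with a number.

The closest techniques concern rounds of parallel value queries. Balkanski & Singer (2018) use hidden layers to show that a constant approximation needs $\Omega(\log n/\log\log n)$ rounds. Sampling and filtering, an idea found in Kumar et al. (2013), attains $1-1/e-\epsilon$ in $O_\epsilon(\log n)$ rounds (e.g., Fahrbach et al., 2019). We borrow both ideas, but neither bound transfers: one round reveals many exact values, while one price permits many adaptive one-bit queries. We know of no earlier lower bound on the number of prices in this model, and of no upper bound below order $k$.

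### 1.2 CONTRIBUTIONS

- We construct valuations for which $(1-\epsilon)\log_2(n/k)$ prices yield almost no revenue (Theorem 1).
- We match the constant under arbitrary additive noise, even when every price change is counted (Theorem 3). The main tool is a search that eliminates almost half of the remaining products per price, on average.
- For $n\ge k^4$ and polynomial horizons, we show that the order-$k$ grid of OPB is optimal under that paper's Assumption 1. It is also optimal among preset price lists under additive noise (Theorem 2).

## 2 BELOW THE THRESHOLD

Throughout, $\Gamma=\log_2(n/k)$.

**Assumption A.** *For every $S\subseteq[n]$, including $S=\emptyset$, we have $U_t(S)=V(S)+\eta_t\in[0,1]$. The unknown function $V$ is nondecreasing and submodular. The $\eta_t$ are i.i.d. with an arbitrary unknown law.*

**Remark 1.** *Under additive noise, this holds whenever $rev^*$ is nondecreasing and submodular. Indeed $rev^*=\Phi\circ V$, where $\Phi(v)=\sup_x(v+x)\mathbb P[\eta\ge x]$ is convex and strictly increasing for $v\ge-\operatorname{ess\,inf}\eta$. Hence $V$ is an increasing concave function of $rev^*$.*

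**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is $\Gamma_0$ with the following property. Let $\Gamma\ge\Gamma_0$, $k\ge\Gamma^{10/\epsilon}$, $T\le2^{\sqrt k}$ and $M\le(1-\epsilon)\Gamma$. For every $M$-price seller, some instance satisfying Assumption A, with $\eta_t=0$ and $\mathrm{OPT}=1$, gives expected total revenue at most $\epsilon T$.*

The instance has nested layers of products, each about $2^r$ times smaller than the last. Typical bundles from a layer stop gaining value at a hidden level. Only a price just above that level exposes the next layer, and finding it takes almost $r$ steps of binary search. There are about $\Gamma/r$ layers. The proof is in Appendix A.

The next theorem shows that a logarithmic upper bound must use both the additive noise and the freedom to adapt prices.

**Theorem 2.** *Let $\alpha\in(0,1)$, let $q\ge1$ be an integer, and suppose $n\ge k^4$, $T\le n^q$ and $1\le M\le\alpha^2k/(256q)$.*

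1. *Every $M$-price seller earns at most $\alpha T\,\mathrm{OPT}$ in expectation on some instance with $\mathrm{OPT}=1/2$ in which $rev^*$ is nondecreasing and submodular, and each nonempty bundle has a 1-Lipschitz revenue curve with a unique maximizer.*
2. *A seller that selects its $M$ prices before receiving feedback obeys the same bound on some noiseless instance satisfying Assumption A, again with $\mathrm{OPT}=1/2$.*

The proof is in Appendix B.

## 3 ABOVE THE THRESHOLD

Fix $\epsilon\le1/20$ such that $j=1/\epsilon$ is an integer. Assume that $\Gamma$ is sufficiently large in terms of $\epsilon$ and that $k\ge\Gamma^2$. Set

$$b=10j+2,\qquad\Lambda=2^b,\qquad\delta=\frac1{\epsilon\Gamma},\qquad K=(1+\epsilon)(1+2\epsilon)\Gamma .$$

Let $\ell_0$ be the least integer with $2\delta\Lambda^{-\ell_0}\le\epsilon/k$, and put

$$\tau=2\delta\Lambda^{-\ell_0},\qquad w_\ell=\tau\Lambda^\ell,\qquad\zeta=\tau/4 .$$

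Then $1\le\ell_0\le\log_2k$ and $\epsilon/(\Lambda k)<\tau\le\epsilon/k$.

**Tests:** A *test* of $S$ at $p$ repeats that offer many times and either passes or fails. Lemma 1 implements tests so that, for a fixed translate $F:2^{[n]}\to[0,1]$ of $V$,

$$\text{pass}\ \Longrightarrow\ F(S)\ge p,\qquad\qquad\text{fail}\ \Longrightarrow\ F(S)<p+\zeta.\tag{1}$$

Tests at $p<0$ pass and tests at $p>1$ fail, without any offer. A *posting* is a batch of consecutive offers at one price. We bound price changes by counting postings.

**Sifting:** The seller keeps a bundle $S$, a level $v\le F(S)$, and a set $X$ of candidate products. Algorithm 1 tries to reach level $v+\delta$. If it does not, it shrinks $X$, and the call is *unsuccessful*. The *budget is exhausted* once the unsuccessful calls, including the current one, have together used at least $K$ postings.

---

**Algorithm 1** $\mathrm{Sift}(S,v,X)$

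**Initialization:** $W=S$, $H=v+2\delta$, $\ell=\ell_0$.

**For** stages $u=1,2,\dots$:

1. *Fill.* Make $\lceil\epsilon k2^{-u}\rceil$ independent uniform draws from $X$. For each draw $a$ in turn, add $a$ to $W$ if $W+a$ fails at $H$.
2. If $u=1$, test $W+a$ at $v+\delta$ for all $a\in X$. If one of these sets passes, return it as a *success*.
3. If $\ell=0$ or $W$ passes at $H-\tau$, return $W$ and $X'=\{a\in X:W+a\text{ passes at }H+\tau\}$.
4. If the budget is exhausted, return $W$ and $X'=\{a\in X:W+a\text{ passes at }H-\zeta\}$.
5. *Narrow.* Let $\ell'=\min(u,\ell-1)$.
   - If $W$ passes at $H-w_{\ell'}$, set $\ell\leftarrow\ell'$.
   - Otherwise, if $W$ passes at $H-w_{\ell-1}$, set $\ell\leftarrow\ell-1$.
   - Otherwise, bisect $[H-w_\ell,H]$ a total of $b$ times, keeping the upper half exactly when $W$ passes at the midpoint. Set $H$ to the final upper endpoint and $\ell\leftarrow\ell-1$.

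---

Locating $F(W)$ to precision $\tau$ by bisection alone would cost about $\log_2k$ prices per call. The fill step moves the bundle toward the current price instead. When many useful products remain, it brings the bundle close and saves bisections. A call can therefore be expensive only when few products survive it.

**Raising the Level:** A set that reaches $v+\delta$ may be wastefully large. We shrink it without changing the price.

---

**Algorithm 2** Bundle Pricing with Few Prices

**Initialization:** $S=\emptyset$, $v=0$, $X=[n]$, and an empty list $\mathcal C$.

**Subroutine** $\mathrm{Raise}(W)$**:** Let $A=W\setminus S$. Search for $B\subseteq A$ with $|B|=j+1$ and $I\subseteq[n]\setminus S$ with $|I|\le j$ such that $S\cup(A\setminus B)\cup I$ passes at $v+\delta$. While such a pair is found, replace $A$ by $(A\setminus B)\cup I$. Then set $S\leftarrow S\cup A$ and $v\leftarrow v+\delta$. If $|S|>(1-3\epsilon)k$, jump to Phase 3.

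**Phase 1.** While $|X|>k$ and the budget is not exhausted, call $\mathrm{Sift}(S,v,X)$. After a success, apply Raise to the returned set. Otherwise append $W\setminus S$ to $\mathcal C$ and set $X\leftarrow X'$.

**Phase 2.** Split $X$ into as few pieces of size at most $\lceil\epsilon k\rceil$ as possible, and append them to $\mathcal C$. While some $S\cup C$ with $C\in\mathcal C$ passes at $v+\delta$, apply Raise to it.

**Phase 3.** Offer $S$ to $j^3$ buyers at each price $\epsilon,2\epsilon,\dots,1$. Commit to $S$ and the price with the highest empirical revenue.

---

### 3.1 REGRET ANALYSIS

**Theorem 3.** *For every $\epsilon\le1/20$ with $1/\epsilon$ an integer, there is $\Gamma_0$ such that the following holds when $\Gamma\ge\Gamma_0$ and $k\ge\Gamma^2$. Algorithm 2 offers only bundles of size at most $k$ and makes at most $(1+6\epsilon)\Gamma$ postings. Under Assumption A, its $(1-1/e)$-regret is at most $11\epsilon T+n^{O(1/\epsilon)}$ for every $T$.*

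Rescaling $\epsilon$ gives the statement in the abstract. For example, take $k=\lfloor n^{1/4}\rfloor$ and let $T$ be a sufficiently large fixed power of $n$. The threshold is then $\frac34\log_2n$ prices, while a preset grid needs order $n^{1/4}$.

The proof rests on three lemmas. The first removes the noise without any extra price changes.

**Lemma 1.** *Under Assumption A, up to $Q$ adaptively chosen tests can be implemented with $\mathrm{poly}(1/\epsilon,1/\zeta,\log Q)$ offers each. With probability at least $1-2\epsilon$, they all satisfy (1) for a translate $F$ of $V$ that is fixed before the first offer and takes values in $[0,1]$.*

The second lemma gives the leading constant. Put $\sigma=8\delta\Lambda^4/\epsilon^2$, so that $\sigma=O_\epsilon(1/\Gamma)$.

**Lemma 2.** *Suppose that (1) holds and $F(S)\ge v$. Each call to Sift has an associated random variable $\xi\ge0$ whose expectation, given the history before the call, is at most 1. If the call is unsuccessful and uses $P$ postings, then, with $y=\sigma\xi\,2^{-P/(1+\epsilon)}|X|$:*

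1. *$|X'|\le y$.*
2. *If it returns in step 3, then $F(a\mid W)\le3\tau$ for every $a\in X\setminus X'$.*
3. *If it returns in step 4, then $\sum_{a\in X\setminus X'}F(a\mid W)\le y/k$.*

The third lemma shows that Raise uses products almost as efficiently as the greedy guarantee requires. Let $\nu=\max_{|O|\le k}F(O)$.

**Lemma 3.** *Suppose that (1) holds and Raise is applied, with current bundle $S$, at a price $p=v+\delta<\nu-\epsilon$. The set $A$ that it adds satisfies*

$$|A|\le j+(1+\epsilon)k\,\frac{\max\{p-F(S),0\}}{\nu-\epsilon-p}.$$

The lemmas are proved in Appendices C–E and the theorem in Appendix F.

## 4 CONCLUSION

Under OPB's assumption on revenue curves, a grid of order $k$ is optimal in the range of Theorem 2. Additive noise and adaptive prices reduce the requirement to $\log_2(n/k)$. In the range of Theorems 1 and 3, the revenue guarantee jumps there from almost nothing to the $1-1/e$ benchmark. Two directions remain open.

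**Smooth Noise:** Theorem 3 allows every noise law, but the hard instance of Theorem 1 is noiseless and its revenue curves are not Lipschitz. Fewer prices may suffice when the noise is both additive and smooth.

**Faster Exploration and Complements:** Our algorithm explores for $n^{O(1/\epsilon)}$ rounds and does not handle a supermodular component. We do not know whether the same threshold holds with $\mathrm{poly}(n,1/\epsilon)$ exploration or with complementary products.

## REFERENCES

- *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings.* Manuscript (OPB).
- M.-F. Balcan, F. Constantin, S. Iwata, L. Wang. Learning valuation functions. COLT, 2012.
- E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- W. C. Cheung, D. Simchi-Levi, H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 2017.
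- V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA, 2019.
- T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA, 2013.
- G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- *Submodular Maximization with Comparison Oracle: Continuous Greedy without Values.* arXiv:2612.48037.

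## A PROOF OF THEOREM 1

We use a standard fact about nested sets.

**Claim 1.** *If $N_0\supseteq N_1\supseteq\dots\supseteq N_m$ and $c_0,\dots,c_m$ are constants, then $S\mapsto\min_i(c_i+|S\cap N_i|)$ is nondecreasing and submodular.*

*Proof.* Monotonicity is clear. Let the minima for $A$ and $B$ be attained at $i$ and $i'$, with $i\le i'$. Checking each element separately gives

$$|A\cap N_i|+|B\cap N_{i'}|\ge|(A\cap B)\cap N_i|+|(A\cup B)\cap N_{i'}|.$$

Adding $c_i+c_{i'}$ proves submodularity. $\square$

**The instance.** Set

$$r=\left\lceil\tfrac4\epsilon\log_2\Gamma\right\rceil,\quad\rho=2^{-r},\quad L=\left\lfloor\tfrac{\Gamma-1}r\right\rfloor,\quad h=\lceil6\rho k\rceil,\quad D=\lceil2^r/\Gamma^2\rceil .$$

For large $\Gamma$ we have $\Gamma^2\le2^r\le\sqrt k$. Hence $6\sqrt k\le h\le7\rho k$ and $hLD/k\le14/\Gamma$.

Let $N_0=[n]$. For $1\le i\le L$, form $N_i$ by keeping each element of $N_{i-1}$ independently with probability $\rho$. Independently, draw $z_i$ uniformly from $J_i=\{(i-1)D+1,\dots,iD\}$, and put $z_0=0$. Every buyer has utility

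$$V(S)=\frac1k\min\Big\{k,\ \min_{0\le i\le L}\big(hz_i+|S\cap N_i|\big)\Big\}.$$

Claim 1, with an empty last set, shows that Assumption A holds. Since $\mathbb E|N_L|\ge2k$, Chernoff's bound gives $|N_L|\ge k$ with probability at least $1/2$. In that case $\mathrm{OPT}=1$.

**A simulated run.** The *cell* of a price $p$ is the integer $c(p)$ with $hc(p)<kp\le h(c(p)+1)$. The *layer* of round $t$ is the least $i\in\{1,\dots,L\}$ such that none of $p_1,\dots,p_t$ has cell $z_i$. If there is no such $i$, the seller has *escaped* and the simulation stops. In a round of layer $i$, the simulation reports a sale exactly when

$$c(p_t)<z_i\qquad\text{and}\qquad hz_m+|S_t\cap N_m|\ge kp_t\ \text{ for all }m<i .$$

This report is correct whenever $|S_t\cap N_i|\le h$, as the two possible cases show:

- If $c(p_t)<z_i$, then $kp_t\le hz_m$ for all $m\ge i$, so these terms cannot prevent a sale.
- If $c(p_t)>z_i$, then $kp_t>hz_i+h\ge kV(S_t)$, so there is no sale.

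Condition on the seller's coins, on $z$, and on $N_0,\dots,N_{i-1}$. This determines all simulated rounds of layer at most $i$. In a round of layer $i$, the variable $|S_t\cap N_i|$ is therefore binomial with at most $k$ trials and success probability $\rho$. It exceeds $h$ with probability at most $(ek\rho/h)^h\le2^{-h}$. So the real and simulated runs agree until escape, except with probability $T2^{-h}\le2^{-5\sqrt k}$.

**Escape is unlikely.** Now fix the seller's coins and all the sets $N_i$. Whenever the simulation visits a cell $c\in J_i$ for the first time, record the sign of $c-z_i$. Every simulated answer is determined by the signs recorded so far.

A run that escapes records at most $M$ signs, exactly $L$ of which are zero. Pad the record with plus signs to length $M$. The padded record determines $z$: replay the run and read off the cells at the zeros. Thus at most $\binom ML2^M\le\Gamma^L2^M$ of the $D^L$ equally likely vectors $z$ lead to escape.

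Since $rL\ge\Gamma-1-r$ and $3L\log_2\Gamma\le3\epsilon\Gamma/4$,

$$\mathbb P[\text{escape}]\le\Gamma^{3L}2^{M-rL}\le2^{-\epsilon\Gamma/4+r+1}.$$

**Revenue.** Every simulated sale has price at most $hLD/k$. The expected revenue per round, averaged over the instance, is therefore at most

$$14/\Gamma+2^{-5\sqrt k}+2^{-\epsilon\Gamma/4+r+1}.$$

This is below $\epsilon/2$ for large $\Gamma$. Conditioning on $|N_L|\ge k$ at most doubles it, so some instance with $\mathrm{OPT}=1$ satisfies the theorem. $\square$

## B PROOF OF THEOREM 2

Let $O$ be a uniformly random $k$-subset of $[n]$ and let $h=2q+1$. For $0\le\theta\le\alpha k/4$, define

$$f(S)=\frac{\min\{|S|,\ \theta+|S\cap O|,\ k\}}{2k},\qquad f_0(S)=\frac{\min\{|S|,\theta\}}{2k}.$$

By Claim 1, $f$ is nondecreasing and submodular. Also $f(O)=1/2$ and $f_0\le\alpha/8$.

In each part we run the seller against a reference environment that does not depend on $O$. In that run, some offer has $|S_t\cap O|>h$ with probability at most $T(k^2/n)^{h+1}\le1/n\le\alpha/4$. The last inequality holds because $M\ge1$ forces $k\ge256/\alpha^2$.

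**Part 1.** Take $\theta=\alpha k/4$, draw $\pi$ uniformly from $[1/2,1]$, and set

$$r_0(p,S)=\min\{p,(1-1/k)f_0(S)\},\qquad rev(p,S)=\max\Big\{r_0(p,S),\ f(S)\Big(1-\frac{|p-\pi|}\pi\Big)\Big\}.$$

On $(0,1]$, both $r_0/p$ and $rev/p$ are continuous, nonincreasing, and lie in $[0,1]$. They are therefore demand curves of $[0,1]$-valued utilities. The curve $rev(\cdot,S)$ is 1-Lipschitz. For $S\ne\emptyset$, its unique maximizer is $\pi$ and its maximum is $f(S)$.

Use $r_0$ as the reference environment. If $|S\cap O|\le h$, then $f(S)\le(1+h/\theta)f_0(S)$. Consequently $rev(p,S)=r_0(p,S)$ unless

$$|p-\pi|<h/\theta+1/k\le16q/(\alpha k).$$

The reference run is independent of $\pi$. It posts such a price with probability at most $64qM/(\alpha k)\le\alpha/4$.

**Part 2.** Draw $\theta$ uniformly from $[0,\alpha k/4]$. Take $U_t=f$, with reference utility $f_0$. If $|S\cap O|\le h$, the two answers can differ only when $2kp\in(\theta,\theta+h]$. The price list is independent of $\theta$, so it contains such a price with probability at most $4Mh/(\alpha k)\le\alpha/4$.

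In both parts, the real and reference runs can be coupled so that, with probability at least $1-\alpha/2$, they make the same offers with the same expected revenues. The expected revenue per round is then at most $\alpha/8+\frac12\cdot\frac\alpha2\le\alpha\,\mathrm{OPT}$. Averaging yields a fixed instance. $\square$

## C PROOF OF LEMMA 1

Let $N=\lceil1/(\epsilon\zeta)\rceil+1$. For $1\le i\le N$, define

$$x_i=\max\{x:\mathbb P[\eta\ge x]\ge i/N\}.$$

These numbers are nonincreasing and lie between the essential infimum and supremum of $\eta$, so $x_1-x_N\le1$. The seller draws $i$ uniformly from $\{1,\dots,N-1\}$ once. By Markov's inequality, $x_i-x_{i+1}\le\zeta$ with probability at least $1-\epsilon$. Let $F=V+x_i$, which takes values in $[0,1]$.

To test $S$ at $p$, make the offer $\lceil2N^2\ln(2Q/\epsilon)\rceil$ times. Pass if the fraction of sales is at least $(i+\frac12)/N$. By Hoeffding's inequality, with probability at least $1-\epsilon$ all these fractions differ from their means by less than $1/(2N)$.

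On these two events, a pass implies $\mathbb P[\eta\ge p-V(S)]\ge i/N$, which gives $F(S)\ge p$. A failure implies $p-V(S)>x_{i+1}\ge x_i-\zeta$, which gives $F(S)<p+\zeta$. $\square$

## D PROOF OF LEMMA 2

By (1), the inequality $F(W)\ge H-w_\ell$ holds throughout the call. In an unsuccessful call, $F(W)<H+\zeta$ also holds from step 2 onward. The set $W$ only grows, $H$ never increases, and every execution of step 5 lowers $\ell$.

Let $W_u$ and $H_u$ be the values just after the fill of stage $u$. Define

$$g_u=H_u-F(W_u),\qquad Y_u=\{a\in X:F(W_u+a)<H_u\},\qquad\mu_u=\frac1{|X|}\sum_{a\in Y_u}F(a\mid W_u).$$

Put $\mu_u=0$ if stage $u$ is not reached. Both $g_u$ and $Y_u$ are nonincreasing in $u$.

**The variable $\xi$.** During a fill, a drawn product with $F(W+a)<H$ cannot pass, so it is added. The conditional expected gain from the next draw is therefore at least

$$\frac1{|X|}\sum_{a\in X}F(a\mid W)\,\mathbf 1\{F(W+a)<H\}.$$

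By submodularity and monotonicity, this quantity can only decrease as $W$ grows. At the end of the fill it equals $\mu_u$.

The total gain during the fill is at most $w_\ell+\zeta\le4\delta\Lambda^{1-u}$. Hence $\epsilon k2^{-u}\,\mathbb E\mu_u\le4\delta\Lambda^{1-u}$. Let $\lambda=\Lambda/4$ and define $\xi$ by

$$\sum_{u\ge1}\lambda^u\mu_u=\frac{4\delta\Lambda}{\epsilon k}\,\xi.\tag{2}$$

Then $\mathbb E\xi\le\sum_{u\ge1}2^{-u}=1$.

**The number of postings.** Suppose the call is unsuccessful and ends in stage $s$. For $u\le s$, let $d_u$ be the least integer $d\ge0$ with $g_u+\zeta\le w_d$. With $\phi=P/(b+8)$, we claim that

$$\phi\le s\qquad\text{and}\qquad\phi\le u+d_u\ \text{ for every }u\le s.\tag{3}$$

Step 2 uses one posting in the whole call. Apart from it, the last stage uses at most three postings. Every other stage uses at most four, plus $b$ if it bisects. This proves $\phi\le s$.

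Now fix $u$ and put $m=u+d_u$. After the fill of any stage from $u$ onward, (1) forces $W$ to pass at $H-w_d$ for all $d\ge d_u$. This has two consequences.

- Such a stage can bisect only if $1\le\ell\le d_u$. Since $\ell$ strictly decreases, at most $(u-1)+d_u=m-1$ stages bisect in total.
- If stage $m$ reaches step 5, it ends with $\ell\le m$. Indeed, either $\ell-1\le m$ already, or $\ell'=m\ge d_u$ and the first test passes. So at most $2m$ stages reach step 5.

Therefore $P\le8m+4+b(m-1)\le(b+8)m$, which proves (3). By the choice of $b$,

$$\lambda^{-\phi}=2^{-P(b-2)/(b+8)}=2^{-P/(1+\epsilon)}.$$

**Surviving products.** Every $a\in X'$ satisfies $F(a\mid W_s)\ge\tau/2$:

- After a return in step 3, $F(W_s+a)\ge H_s+\tau$ and $F(W_s)<H_s+\zeta$.
- After a return in step 4, $F(W_s+a)\ge H_s-\zeta$ and $F(W_s)<H_s-\tau+\zeta$.

All tests in step 2 failed and $\zeta\le\delta$, so $Y_1=X$. Thus $X$ is the disjoint union of $Y_s$ and the sets $Y_{u-1}\setminus Y_u$ for $2\le u\le s$.

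A surviving product in $Y_{u-1}\setminus Y_u$ satisfies

$$F(a\mid W_{u-1})\ge F(a\mid W_u)\ge\max\{g_u,\tau/2\}\ge\tfrac12\tau\Lambda^{d_u-1}.$$

The last inequality is immediate for $d_u=0$. Otherwise it follows from $g_u>w_{d_u-1}-\zeta$. By (3), $\Lambda^{-d_u}\le\lambda^{u-\phi}$, so the number of these survivors is at most

$$\frac{2\Lambda^{1-d_u}}\tau|X|\mu_{u-1}\le\frac{2\Lambda^2}\tau|X|\lambda^{-\phi}\cdot\lambda^{u-1}\mu_{u-1}.$$

Similarly, the number of survivors in $Y_s$ is at most $\frac2\tau|X|\mu_s\le\frac2\tau|X|\lambda^{-\phi}\lambda^s\mu_s$. Summing these bounds, and using (2) and $\tau k\ge\epsilon/\Lambda$, gives

$$|X'|\le\frac{2\Lambda^2}\tau\cdot\frac{4\delta\Lambda}{\epsilon k}\,\xi\lambda^{-\phi}|X|\le y .$$

**Discarded products.** After a return in step 3, $F(W_s)\ge H_s-\tau$. Each discarded product has $F(W_s+a)<H_s+\tau+\zeta$, so its marginal value is below $3\tau$.

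After a return in step 4, every discarded product lies in $Y_s$. By (2) and (3), their marginal values sum to at most

$$|X|\mu_s\le|X|\lambda^{-\phi}\frac{4\delta\Lambda}{\epsilon k}\xi\le y/k.\qquad\square$$

## E PROOF OF LEMMA 3

Assume $|A|>j$. Put $\beta=(j+1)/|A|$ and $x=\max\{p-F(S),0\}$. The set $S\cup A$ passed a test at $p$, so $F(S\cup A)\ge p$.

Add the products of $A$ to $S$ in any order, and let $B$ consist of the $j+1$ with the smallest increments. By submodularity, $G=S\cup(A\setminus B)$ satisfies

$$F(G)\ge(1-\beta)F(S\cup A)+\beta F(S)\ge p-\beta x .$$

Take a set $O$ of size $k$ with $F(O)=\nu$. Add its products to $G$ in any order, and let $I$ consist of the $j$ with the largest increments. By submodularity and monotonicity,

$$F(G\cup I)\ge\Big(1-\frac jk\Big)F(G)+\frac jk\nu\ge p-\beta x+\frac jk(\nu-p).$$

Since Raise stopped, the exchange of $B$ for $I\setminus S$ failed its test. Hence $F(G\cup I)<p+\zeta\le p+j\epsilon/k$. It follows that $\beta x>\frac jk(\nu-\epsilon-p)$, which rearranges to $|A|<(1+\epsilon)kx/(\nu-\epsilon-p)$. $\square$

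## F PROOF OF THEOREM 3

**Feasibility and postings.** The bounds in this part hold whatever the test outcomes are. Before Phase 3 we have $|S|\le(1-3\epsilon)k$. Each tested set adds at most $\epsilon k+\ell_0+2\le3\epsilon k$ products to $S$, and the final bundle is a tested set or empty. So every offer is feasible.

Tests above price 1 fail, so Raise is applied at most $1/\delta=\epsilon\Gamma$ times. Each application costs at most two postings, including the search that produced its input. Unsuccessful calls use at most $K+b+5$ postings in total, because the budget is checked in every stage and between calls. The end of Phase 2 and all of Phase 3 use at most $j+2$. The total is at most

$$K+2\epsilon\Gamma+b+j+7\le(1+6\epsilon)\Gamma .$$

Each posting contains $n^{O(1/\epsilon)}$ tests. By Lemma 1, the seller commits within $n^{O(1/\epsilon)}$ rounds.

**The value of the bundle.** We analyze the run in which any test outcome violating (1) is corrected. It coincides with the real run with probability at least $1-2\epsilon$, and it always satisfies $F(S)\ge v$. Let $\Delta=\nu-F(\emptyset)\in[0,1]$. We show that, with probability at least $1-\epsilon$, its final bundle satisfies

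$$F(S)\ge\nu-\Delta/e-6\epsilon.\tag{4}$$

The running product of $(1+\xi)/2$ over all calls to Sift is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, with probability at least $1-\epsilon$ it never exceeds $1/\epsilon$. Assume this event.

*Case 1: Phase 3 starts because $|S|>(1-3\epsilon)k$.* If (4) fails, then $v<\nu-\Delta/e-6\epsilon$. Raise was applied at the prices $\delta,2\delta,\dots,v$. In Lemma 3, the numerator is always at most $\delta$, and it is zero when $p\le F(\emptyset)$. Thus

$$|S|\le\frac j\delta+(1+\epsilon)k\sum_{i:\ F(\emptyset)<i\delta\le v}\frac\delta{\nu-\epsilon-i\delta}.$$

Since $\delta\le\epsilon$, the sum is either empty or at most

$$\int_{F(\emptyset)}^{v+\delta}\frac{dp}{\nu-\epsilon-p}\le\ln\frac\Delta{\Delta/e+4\epsilon}\le1-\ln(1+4e\epsilon)\le1-5\epsilon .$$

Also $j/\delta=\Gamma\le\epsilon k$. This gives $|S|\le(1-3\epsilon)k$, a contradiction.

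*Case 2: Phase 2 runs to completion.* Number the unsuccessful calls $1,\dots,R$, and let $\xi_i,P_i$ be their quantities from Lemma 2. At most $\epsilon\Gamma$ calls succeed, so $\xi_1\cdots\xi_r\le2^{r+\epsilon\Gamma}/\epsilon$. After the $r$th unsuccessful call, Lemma 2 bounds $|X|$ by

$$y_r:=n\prod_{i\le r}\sigma\xi_i2^{-P_i/(1+\epsilon)}\le\frac k\epsilon(2\sigma)^r\,2^{(1+\epsilon)\Gamma-\sum_{i\le r}P_i/(1+\epsilon)}.\tag{5}$$

If the budget is exhausted, (5) gives $y_R\le(k/\epsilon)2^{-\epsilon\Gamma}\le\epsilon k$. Hence Phase 1 always ends with $|X|\le k$. Only the last call can return in step 4. If it does, the products it discards have total marginal value at most $y_R/k\le\epsilon$.

Call $R$ was started, so $y_{R-1}>k$. Since $\sigma=O_\epsilon(1/\Gamma)$, inequality (5) implies $R=O_\epsilon(\Gamma/\log\Gamma)$. Thus $|\mathcal C|\le R+j$, and $2\delta|\mathcal C|\le\epsilon$ for large $\Gamma$.

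Let $Z$ be the union of the final $S$ and all members of $\mathcal C$. It contains the final $X$ and every set $W$ returned by an unsuccessful call. Each product outside $Z$ was discarded in such a call. Applying submodularity and Lemma 2 to the products of an optimal set gives

$$\nu\le F(Z)+3\tau k+\epsilon\le F(Z)+4\epsilon .$$

At the end of Phase 2, every $S\cup C$ failed at $v+\delta$, so $F(S\cup C)-F(S)<2\delta$. Therefore $F(Z)\le F(S)+2\delta|\mathcal C|\le F(S)+\epsilon$. We obtain $F(S)\ge\nu-5\epsilon$, which implies (4).

**From value to revenue.** Let $(S^*,p^*)$ attain $\mathrm{OPT}$ and put $x=p^*-V(S^*)$. We have $x\ge\operatorname{ess\,inf}\eta$, since otherwise a higher price would still sell with certainty. Assumption A then gives $V(\emptyset)+x\ge0$. Because $F$ is a translate of $V$, inequality (4) implies

$$V(S)+x\ge\Big(1-\frac1e\Big)\big(V(S^*)+x\big)+\frac1e\big(V(\emptyset)+x\big)-6\epsilon\ge\Big(1-\frac1e\Big)p^*-6\epsilon .$$

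At every price up to $V(S)+x$, the bundle $S$ sells with probability at least $\mathbb P[\eta\ge x]$. This is the sale probability of $(S^*,p^*)$, so

$$rev^*(S)\ge(1-1/e)\,\mathrm{OPT}-6\epsilon .$$

In Phase 3, rounding the best price down to a multiple of $\epsilon$ loses at most $\epsilon$. Each of the $j$ revenue estimates has variance at most $1/(4j^3)$. Their largest absolute error therefore has expectation at most $\epsilon/2$, and choosing the empirical best loses at most another $\epsilon$.

The exceptional events have total probability at most $3\epsilon$. The committed offer thus has expected revenue at least $(1-1/e)\,\mathrm{OPT}-11\epsilon$. Charging regret at most 1 to each of the first $n^{O(1/\epsilon)}$ rounds completes the proof. $\square$
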